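# Condensation of Deep Neural Networks beyond the Lazy Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Luo and Zhou identified the initial output scale $\kappa$ as the parameter that makes a deep network of width $m$ train lazily. They left open what happens when $\lim_{m\to\infty}\log\kappa/\log m<0$. We describe the first drop of the loss in this area, for ReLU and leaky ReLU networks of any depth with $n$ non-parallel inputs and arbitrary layerwise scales. An explicit rule tells which layers are rewritten, and each of these aligns with its own gradient. If the last hidden layer is among them, its learned weights condense on at most $3^n$ explicit lines. When all layers start small, every hidden layer condenses in this way for ReLU with labels of one sign, and on a single line for smooth activations. The proof rests on a monotonicity formula that is uniform in the width. We also prove a bound for the whole of training: the length of any gradient flow trajectory is at most a width-independent constant times the largest operator norm reached by the weights. For non-homogeneous activations the bound has an extra factor $\log m$. It follows that weight updates keep a low effective rank for as long as the operator norms stay bounded.

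## 1 Introduction

The scale of the initial weights decides what a wide neural network (NN) does during training. At a large scale the weights barely move and the network acts as a kernel method [2, 3]. At a small scale one observes *condensation*: the weight vectors of many neurons gather on a few orientations, and the wide network comes to resemble a narrow one [4, 7].

For two-layer NNs the two behaviors have been arranged in a phase diagram [4, 5]. For multi-layer NNs, Li, Luo and Zhou [1] located the lazy area by one number, the initial scale $\kappa$. They posed the complementary problem: to describe the area $\lim\log\kappa/\log m<0$, to explain initial condensation in depth, and to find its directions. For ReLU networks with more than two layers, a recent survey lists early alignment as open [12, Section 4.4].

This paper proves two theorems.

* **Initial condensation (Theorem 1).** Let $\alpha_l$ be the initial scale of layer $l$ in operator norm, so that $\kappa=\prod_l\alpha_l$. During the first drop of the loss, layer $l$ is rewritten if $\prod_k\max(\alpha_k,\alpha_l)$ is polynomially small in $m$, and stays frozen if it is polynomially large. Rewritten layers align with their gradients. In the cases listed in the abstract we identify the finitely many lines that carry their neurons.
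* **The whole trajectory (Theorem 2).** For ReLU networks, the distance travelled by gradient flow is at most $C(n,L)$ times the largest operator norm reached by a weight matrix. Here $L$ is the depth. The constant does not depend on the width, the data, the initialization or the training time.

Theorem 2 extends to the usual smooth activations. For increasing ones and linearly independent inputs, it shows that feature learning in the maximal update parametrization ends at zero loss, unless an operator norm grows to order $m/\log m$ (Corollary 2).

Our viewpoint is macroscopic, in that we never follow an individual neuron through time. In a deep network this would be hard, because a neuron's input and its backward signal both move with the other layers. We instead use a monotone quantity whose near-constancy forces self-similar growth, as in the blow-up analysis of geometric flows.

The technical obstacle is the initial random matrix, whose Frobenius norm is $\sqrt m$ times its operator norm. Estimates in the Euclidean norm of the parameters therefore lose powers of $m$. For Theorem 1 we measure each layer by the length of its own path. For Theorem 2 we replace the network, at each instant, by one of bounded width with the same loss and the same gradient norm.

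Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 develops the tools and states the theorems, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Related Works

For two-layer ReLU networks, Maennel et al. [7] explained the quantization of directions at small initialization, and Boursier and Flammarion [8] made it quantitative. Our directions $k_\tau$ are their extremal directions, formed from hidden features in place of inputs. A three-layer phase diagram was drawn experimentally in [6]. Chen and Luo [9] proved condensation for the leading-order model of a smooth three-layer network, under a hypothesis on the final stage of the trajectory. Kumar and Haupt [10] proved early directional convergence for a fixed deep homogeneous network as the scale tends to zero. Their theorem needs a locally Lipschitz gradient, which excludes ReLU. Bantzis et al. [11] studied the optimal escape directions of deep ReLU networks. To our knowledge, no earlier result gives a condensation threshold in the width for the actual flow of a deep nonlinear network. Our monotone quantity is modelled on the normalized margin of [13, 14] and the normalized correlation of [10]. The normalization by path length is the new ingredient.

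Length bounds for gradient trajectories of definable functions go back to Kurdyka [15]. We use the method of D'Acunto and Kurdyka [16], which compares a trajectory with a definable curve of nearly minimal gradient. Applications to deep networks [14, 17, 18] fix the architecture. Theorem 2 removes the dependence on the width and replaces the Euclidean radius by the operator norm.

Beyond the lazy regime, convergence results for deep networks concern infinite-width dynamics that are assumed to converge [20], approximate stationary points [21], or Langevin noise [22]. The saddle argument in Corollary 2 is close in spirit to the rank conditions of Nguyen and Hein [23]. Theorem 2 is what allows such a condition to be verified at infinite time.

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\odot$ is the Hadamard product. The $j$-th row of a matrix $A$ is $A_j$.

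Unless stated otherwise, the positive constants $c,C$ may depend on the data, the depth, the activation and the exponents $\gamma_l$, but not on $m$ or on time. We write $A\asymp B$ for $cB\le A\le CB$. *With high probability* means with probability tending to one as $m\to\infty$.

### 3.2 Problem Setup

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$. The parameter vector $\theta$ consists of $W^{[1]}\in\mathbb R^{m\times d}$, $W^{[2]},\dots,W^{[L]}\in\mathbb R^{m\times m}$ and $W^{[L+1]}\in\mathbb R^{1\times m}$. With $x_i^{[0]}=x_i$, set

$$h_i^{[l]}=W^{[l]}x_i^{[l-1]},\qquad x_i^{[l]}=\sigma(h_i^{[l]}),\qquad f_i=h_i^{[L+1]},\qquad e=f-y.$$

The empirical risk and its improvement over the zero function are

$$R_S=\frac{\|e\|^2}{2n},\qquad Q=\frac{\|y\|^2}{2n}-R_S .$$

As in [1], the entries of $W^{[l]}(0)$ are independent $\mathcal N(0,\beta_l^2)$ variables, and

$$\alpha_l=\sqrt m\,\beta_l,\qquad \kappa=\prod_{l=1}^{L+1}\alpha_l .$$

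Every activation below is locally Lipschitz and is $C^1$ outside a finite set $\mathcal Z$. A *backpropagation sequence* for sample $i$ is

$$g_i^{[L+1]}=1,\qquad g_i^{[l]}=D_i^{[l]}(W^{[l+1]})^\top g_i^{[l+1]},$$

where $D_i^{[l]}$ is diagonal, with entries in the Clarke subdifferential $\partial\sigma$ at the entries of $h_i^{[l]}$. A *gradient flow* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies, at almost every time,

$$\dot W^{[l]}=-\frac1n\sum_{i=1}^n e_i\,g_i^{[l]}(x_i^{[l-1]})^\top, \tag{3.1}$$

where each $(g_i^{[l]})_l$ is a convex combination of backpropagation sequences. By Clarke's chain rule [27], every solution of $\dot\theta\in-\partial R_S(\theta)$ has this form. Our results hold for all gradient flows, so uniqueness is not needed.

We put

$$\Delta^{[l]}(t)=W^{[l]}(t)-W^{[l]}(0),\qquad v_l=\|\dot W^{[l]}\|_F,\qquad \ell_l(t)=\int_0^t v_l .$$

Lemma 2 in Appendix A and the bound $\operatorname{rank}\dot W^{[l]}\le n$ give

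$$\dot Q=\sum_l v_l^2,\qquad \|\Delta^{[l]}\|_F\le\ell_l,\qquad \|\Delta^{[l]}\|_*\le\sqrt n\,\ell_l . \tag{3.2}$$

### 3.3 Activation Functions and Input Samples

**Assumption 1.** The limits $\gamma_l=-\lim_{m\to\infty}\log\beta_l/\log m$ exist and are finite.

**Assumption 2.** One of the following holds.

* **(H)** $\sigma(z)=b_+\max(z,0)+b_-\min(z,0)$ with $b_+\ne b_-$. The inputs are nonzero and pairwise non-parallel, and $y\neq0$.
* **(S)** $\sigma\in C^2$ has bounded first and second derivatives, $\sigma(0)=0$ and $\sigma'(0)=1$. Moreover $\sum_iy_ix_i\ne0$, and $\gamma_l>1/2$ for all $l$.

**Remark 1.** Case (H) contains ReLU and leaky ReLU. Case (S) contains tanh and all the activations of [1]. If the layers share one exponent, its scale condition is exactly $\lim\log\kappa/\log m<0$.

Theorem 2 uses only the next assumption.

**Assumption 3.** The activation $\sigma$ is locally Lipschitz and definable in an o-minimal expansion of the real field.

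This holds for piecewise linear functions, tanh, softplus, SiLU and GELU [25, 30].

## 4 Technique Overview and Main Results

Sections 4.1–4.4 prepare Theorem 1 and work under Assumptions 1 and 2. Section 4.5 prepares Theorem 2. Both theorems are stated in Section 4.6.

### 4.1 Active Layers and Condensation Directions

Let $\Pi(s)=\prod_{k=1}^{L+1}\max(\alpha_k,s)$ and $\alpha_{\min}=\min_k\alpha_k$. Then $\Pi(\alpha_{\min})=\kappa$. For $s\ge\alpha_{\min}$, the slope of $\log\Pi$ against $\log s$ lies between $1$ and $L+1$. When $\kappa<1$, let $s_*$ be the unique solution of $\Pi(s_*)=1$.

**Definition 1.** Layer $l$ is *active* if

$$\sum_{k=1}^{L+1}\min(\gamma_k,\gamma_l)>\frac{L+1}2,$$

and *passive* if the reverse strict inequality holds.

Thus an active layer has $\Pi(\alpha_l)\le m^{-c}$ and $\alpha_l\le m^{-c}s_*$, while a passive layer has $\alpha_l\ge m^cs_*$. An active layer exists exactly when $\lim\log\kappa/\log m<0$. If all $\gamma_l>1/2$, then $s_*=1$ and all layers are active. For $L=1$, the condition on the first layer gives the condensed region of [4].

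**Definition 2.** Let $l\in[L]$. In case (H), for $\tau\in\{-1,0,1\}^n$, let $k_\tau$ be the point of least norm in the compact convex set

$$\mathcal C_\tau=\Big\{\sum_{i=1}^n y_id_i\,x_i^{[l-1]}\ :\ d_i\in\partial\sigma(\tau_i)\Big\},$$

and let $\mathcal K_l$ be the set of these points. In case (S), let $\mathcal K_l$ consist of the single vector $\sum_iy_ix_i^{[l-1]}$. The *condensation defect* is

$$\mathrm{CD}_l=\frac1{\|\Delta^{[l]}\|_F^2}\sum_{j=1}^m\ \min_{k\in\mathcal K_l}\operatorname{dist}\big(\Delta^{[l]}_j,\ \mathbb Rk\big)^2 .$$

A small defect says that the learned weight vectors of the $m$ neurons lie near at most $3^n$ lines, or near one line in case (S). These lines are determined by the labels and the current input of the layer.

### 4.2 Gradient Bounds at Initial Stage

The following estimate is of the standard kernel type. It is proved in Appendix A.2.

**Proposition 1.** There is a constant $\eta_0\in(0,1)$ such that the following holds with high probability. We have $\|W^{[l]}(0)\|\le3\alpha_l$ and $\|f(0)\|\le\kappa m^{-1/4}$. Moreover,

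$$v_l\ge c\,\|e\|\,\kappa/\alpha_l,\qquad l\in[L+1],$$

at almost every time before $t_0=\inf\{t:\max_l\ell_l(t)/\alpha_l\ge\eta_0\}$.

If $\kappa\to\infty$ in case (H), this gives the usual lazy behavior. Indeed, $-\dot R_S\ge c\,v_l\sqrt{R_S}\,\kappa/\alpha_l$ before $t_0$. Integration yields $\ell_l\le C(\kappa^{-1}+m^{-1/4})\alpha_l$, and hence $t_0=\infty$.

From now on let $\lim\log\kappa/\log m<0$. Before $t_0$ we have $\|f\|\le C\kappa$, so $\|e\|\ge c$. The layer with the smallest scale then forces $t_0$ to be finite. The layer $l$ that triggers $t_0$ contributes $\int_0^{t_0}v_l^2\ge c(\kappa/\alpha_l)\eta_0\alpha_l$ to $Q$. Since $Q(0)=o(\kappa)$, we obtain

$$t_0\le C\alpha_{\min}^2/\kappa,\qquad Q(t_0)\ge c\kappa . \tag{4.1}$$

The rest of the proof of Theorem 1 is deterministic.

### 4.3 A Monotonicity Formula for Multi-layer NNs

Define

$$\rho_l=3\sqrt n\,\alpha_l+\ell_l,\qquad P=\prod_{l=1}^{L+1}\rho_l,\qquad E_l=\langle\dot W^{[l]},W^{[l]}\rangle .$$

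Then $\|W^{[l]}\|\le\rho_l$. Because the gradient has rank at most $n$, it sees the random matrix $W^{[l]}(0)$ only through its operator norm:

$$|\langle\dot W^{[l]},W^{[l]}(0)\rangle|\le3\sqrt n\,\alpha_lv_l,\qquad\text{hence}\qquad |E_l|\le\rho_lv_l . \tag{4.2}$$

Put $\omega=P$ in case (H) and $\omega=\max_l\rho_l$ in case (S). We have $\|h_i^{[l]}\|,\|x_i^{[l]}\|\le C\prod_{k\le l}\rho_k$ and $\|g_i^{[l]}\|\le C\prod_{k>l}\rho_k$. As long as $\omega\le1$, these bounds give

$$\|f\|+|Q|\le CP,\qquad v_l\le CP/\rho_l,\qquad |E_l-Q|\le C\omega P . \tag{4.3}$$

To see the last bound, note that $E_l=-\frac1n\sum_ie_i\langle g_i^{[l]},h_i^{[l]}\rangle$. In case (H), $z\,\partial\sigma(z)=\{\sigma(z)\}$ gives Euler's identity

$$\langle g_i^{[l]},h_i^{[l]}\rangle=f_i , \tag{4.4}$$

so $E_l=Q-\|f\|^2/(2n)$. In case (S), $|\sigma(z)-z\sigma'(z)|\le Cz^2$ and $\|h_i^{[k]}\|\le C\omega$, so (4.4) holds up to $O(\omega P)$.

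For $t\ge t_0$ define a ratio $\chi_l$, a clock $s$ and a defect $\delta_l$ by

$$\chi_l=\frac{\rho_lv_l}{Q},\qquad s(t)^2=2\int_{t_0}^tQ,\qquad \delta_l=|\chi_l-1|+\omega+\frac{\alpha_l}{\rho_l}.$$

From $\dot\rho_l=v_l$ and (3.2) we get two exact identities:

$$d\log\frac QP=\sum_{l=1}^{L+1}(\chi_l-1)\,d\log\rho_l,\qquad d(\rho_l^2)=\chi_l\,d(s^2). \tag{4.5}$$

By (4.2) and (4.3), $\chi_l\ge1$ up to a small error. So $Q/P$ is almost increasing. It is also bounded, which forces $\chi_l$ to be close to $1$ at most scales.

**Proposition 2.** There is a constant $s_0\in(0,1)$ with the following property, on the event of Proposition 1 and for large $m$. Let $T$ be the time at which $s=s_0s_*$. Almost everywhere on $[t_0,T]$ and for all $l$,

$$\omega\le1,\quad Q\asymp P,\quad E_l\ge Q/2,\quad \chi_l\asymp1,\quad \rho_l\asymp\max(\alpha_l,s). \tag{4.6}$$

Moreover,

$$\Big\langle\frac{\Delta^{[l]}}{\rho_l},\frac{\dot W^{[l]}}{v_l}\Big\rangle\ge1-C\delta_l,\qquad \int_{t_0}^T\delta_l\,d\log\rho_l\le C. \tag{4.7}$$

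*Proof.* Since $Q\ge Q(t_0)>0$, the time $T$ is finite. By (4.1), $Q(t_0)\ge c_0P(t_0)$ for a constant $c_0$. Put $J(t)=\int_{t_0}^t\omega\,d\log P$. For $\eta\in(0,1)$, consider the largest interval $[t_0,T']\subset[t_0,T]$ on which

$$Q\ge c_0P/2,\qquad \omega+J\le\eta .$$

Both inequalities are strict at $t_0$ for large $m$. Until $\eta$ and $s_0$ are chosen, constants do not depend on them.

On this interval, (4.2) and (4.3) give $1-C\omega\le E_l/Q\le\chi_l\le C$. By (4.5), $Q/P\ge c_0e^{-C\eta}$. Fix $\eta$ so small that $Q/P\ge3c_0/4$ and $E_l/Q\ge1/2$. The second identity in (4.5) then yields $\rho_l\asymp\max(\alpha_l,s)$, and so $P\asymp\Pi(s)$.

In case (H), $\omega+J\le2P\le C\,\Pi(s_0s_*)\le Cs_0$ for large $m$.

In case (S), let $\bar\alpha=\max_l\alpha_l\le m^{-c}$. Here $s_*=1$, $\omega\le C(\bar\alpha+s)$, $s\le C\rho_l$ and $\kappa\le P\le1$. Hence

$$\omega+J\le\omega+C\bar\alpha\log(1/\kappa)+C\sum_l\int\rho_l\,d\log\rho_l\le Cs_0+o(1).$$

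In both cases a small $s_0$ gives $\omega+J\le\eta/2$. By continuity $T'=T$, which proves (4.6).

Next, $|\chi_l-1|\le(\chi_l-1)+C\omega$. Integrating (4.5) and using $Q\asymp P$, we get

$$\sum_l\int_{t_0}^T|\chi_l-1|\,d\log\rho_l\le C+CJ(T)\le C.$$

The other two terms of $\delta_l$ have integrals at most $J(T)$ and $1$. Finally, (4.2) and (4.3) give

$$\frac{\langle\Delta^{[l]},\dot W^{[l]}\rangle}{\rho_lv_l}\ge\frac{1-C\omega}{\chi_l}-\frac{3\sqrt n\,\alpha_l}{\rho_l}\ge1-C\delta_l .\qquad\square$$

### 4.4 Condensed Regime

Both matrices in the inner product of (4.7) have Frobenius norm at most one. Therefore

$$\Big\|\frac{\Delta^{[l]}}{\rho_l}-\frac{\dot W^{[l]}}{v_l}\Big\|_F^2\le C\delta_l . \tag{4.8}$$

When $\delta_l$ is small, the learned matrix is thus almost a multiple of its own velocity. The next lemma turns this into a statement about neurons, including those that sit on a kink of $\sigma$. Let $X^{[l]}$ and $H^{[l]}$ be the matrices with columns $x_i^{[l]}$ and $h_i^{[l]}$.

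**Lemma 1.** Assume (H). Let $\zeta\in\mathbb R^m$, $\tilde H\in\mathbb R^{m\times n}$ and $d_{ji}\in\partial\sigma(\tilde H_{ji})$. Let $M$ have rows $M_j=\zeta_j\sum_iy_id_{ji}x_i^{[l-1]}$. Then

$$\sum_j\min_\tau\|M_j-\zeta_jk_\tau\|^2\le C\|\zeta\|\,\|MX^{[l-1]}-\tilde H\|_F .$$

*Proof.* Fix $j$. Let $\tau_i=\operatorname{sign}\tilde H_{ji}$ and $p=\sum_iy_id_{ji}x_i^{[l-1]}$, so that $p\in\mathcal C_\tau$. Minimality of $k_\tau$ gives $\langle k_\tau,p-k_\tau\rangle\ge0$. Also, $p-k_\tau$ is a combination, with bounded coefficients, of those $x_i^{[l-1]}$ for which $\tau_i=0$. Hence

$$\|p-k_\tau\|^2\le\langle p,p-k_\tau\rangle\le C\sum_{i:\tau_i=0}|\langle p,x_i^{[l-1]}\rangle| .$$

For such $i$ we have $\zeta_j\langle p,x_i^{[l-1]}\rangle=(MX^{[l-1]}-\tilde H)_{ji}$. Multiply by $\zeta_j^2$, sum over $j$, and apply the Cauchy–Schwarz inequality. $\square$

### 4.5 Reduction to Bounded Width

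In a *weighted network*, neuron $j$ of hidden layer $l$ has a gain $\mu_{lj}>0$ and applies $h\mapsto\mu_{lj}\,\sigma(h/\mu_{lj})$. An ordinary network has all gains equal to one.

Let $G^{[L+1]}=e^\top/n$. Given matrices $G^{[l]}$ of the same size as $H^{[l]}$, put $Z^{[l]}=(W^{[l+1]})^\top G^{[l+1]}$. We call $G$ *admissible* if, for $l\in[L]$,

$$G^{[l]}_{ji}=\sigma'\big(H^{[l]}_{ji}/\mu_{lj}\big)Z^{[l]}_{ji}\qquad\text{whenever }H^{[l]}_{ji}/\mu_{lj}\notin\mathcal Z .$$

Define

$$\Gamma^{[l]}=G^{[l]}(X^{[l-1]})^\top,\qquad |\Gamma|^2=\sum_l\|\Gamma^{[l]}\|_F^2,\qquad B_{lj}=\langle Z_j^{[l]},X_j^{[l]}\rangle-\langle G_j^{[l]},H_j^{[l]}\rangle .$$

Equation (3.1) says that $\dot\theta=-\Gamma$ for an admissible $G$. If $\sigma$ is positively homogeneous, with $\mathcal Z=\{0\}$, then $B_{lj}=0$. In general,

$$B_{lj}=\big((W^{[l+1]})^\top\Gamma^{[l+1]}-\Gamma^{[l]}(W^{[l]})^\top\big)_{jj}. \tag{4.9}$$

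**Proposition 3.** Take an ordinary network of width $m$ with $\max_l\|W^{[l]}\|\le r$, and an admissible $G$. There is a weighted network of width $N=16n^2+1$, with input matrix $((X^{[0]})^\top X^{[0]})^{1/2}$ and an admissible $G$ of its own, that has the same outputs and the same value of $|\Gamma|$. It satisfies

$$\|W^{[l]}\|\le r,\qquad 0<\mu_{lj}\le\sqrt m,\qquad |B_{lj}|\le2r\min(1,\mu_{lj}^2)\,|\Gamma| . \tag{4.10}$$

*Proof.* We mark the new objects with a check. For $l\in[L]$ let

$$\Xi=[H^{[l]},X^{[l]},G^{[l]},Z^{[l]}]\in\mathbb R^{m\times4n}.$$

The matrix $\Xi^\top\Xi/m$ is the mean of the outer products of the rows. By Carathéodory's theorem there are indices $q_1,\dots,q_N$, possibly repeated, and numbers $\mu_{lj}>0$ with $\sum_j\mu_{lj}^2=m$, such that the matrix $\check\Xi$ with rows $\mu_{lj}\Xi_{q_j}$ satisfies $\check\Xi^\top\check\Xi=\Xi^\top\Xi$. Denote its four blocks by $\check H^{[l]},\check X^{[l]},\check G^{[l]},\check Z^{[l]}$.

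Equal Gram matrices give a partial isometry $O_l$ with $O_l\Xi=\check\Xi$ and $O_l^\top\check\Xi=\Xi$. Define $O_0$ in the same way from the two input matrices, and let $O_{L+1}=1$ and $\check G^{[L+1]}=G^{[L+1]}$. Set

$$\check W^{[l]}=O_lW^{[l]}O_{l-1}^\top .$$

Then $\|\check W^{[l]}\|\le r$, and

$$\check W^{[l]}\check X^{[l-1]}=O_lH^{[l]}=\check H^{[l]},\qquad (\check W^{[l+1]})^\top\check G^{[l+1]}=O_lZ^{[l]}=\check Z^{[l]}.$$

Row by row, $\check X_j^{[l]}=\mu_{lj}\sigma(\check H_j^{[l]}/\mu_{lj})$, and admissibility is inherited. So these are the forward and backward passes of a weighted network with the same outputs. The norm $\|\Gamma^{[l]}\|_F$ depends only on the Gram matrices of $G^{[l]}$ and $X^{[l-1]}$, so it is unchanged.

By (4.9), applied in both networks, $|\check B_{lj}|$ and $|B_{lq_j}|$ are at most $2r|\Gamma|$. Since $\check B_{lj}=\mu_{lj}^2B_{lq_j}$, (4.10) follows. $\square$

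### 4.6 Statement of the Theorems

The proofs are completed in Appendix B.

**Theorem 1 (Initial condensation).** Suppose that Assumptions 1 and 2 hold and that $\sum_k\gamma_k>\frac{L+1}2$, that is, $\lim\log\kappa/\log m<0$. With high probability, every gradient flow has times $t_1<T$ with the following properties.

1. *The loss drops.* We have $0<Q(t_1)\le m^{-c}$ and $Q(T)\ge c$.

2. *Active layers are rewritten and passive layers are not.* A passive layer satisfies $\sup_{t\le T}\|\Delta^{[l]}(t)\|_F\le m^{-c}\alpha_l$. An active layer satisfies
$$\|\Delta^{[l]}(T)\|\asymp\|\Delta^{[l]}(T)\|_*\asymp s_*\ge m^c\alpha_l .$$

3. *Active layers align.* For each $\varepsilon\in(0,1)$ there is a set $\mathcal E\subset[t_1,T]$ with $\int_{\mathcal E}d\log Q\le C\varepsilon^{-4}$ such that, on $[t_1,T]\setminus\mathcal E$, every active layer satisfies
$$\cos\angle\big(\Delta^{[l]},\dot W^{[l]}\big)\ge1-\varepsilon .$$

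4. *Neurons condense.* At the same times, $\mathrm{CD}_l\le\varepsilon$ in each of these cases:
   * (a) case (S), for every $l\in[L]$;
   * (b) case (H), for $l=L$, if this layer is active;
   * (c) ReLU with all $y_i\ge0$ or all $y_i\le0$, for every $l\in[L]$ such that layers $l,\dots,L+1$ are active.

**Remark 2.** The quantity $Q$ doubles at least $c\log m$ times on $[t_1,T]$, while the exceptional set accounts for a bounded number of doublings. In particular, parts 3 and 4 hold at a time when the loss has dropped by an amount independent of $m$. In case (H) the threshold on $\kappa$ is sharp, by the argument after Proposition 1.

**Remark 3.** For an active layer, $W^{[l]}(0)$ is negligible against $\Delta^{[l]}(T)$ in operator norm. For $l=1$ and $l=L+1$ the same holds in Frobenius norm. For $2\le l\le L$, the relative Frobenius distance used in [1] is of order $s_*/(\sqrt m\,\alpha_l)$. With a common exponent $\gamma$ there are thus two thresholds. The learned weights condense and dominate the layer for $\gamma>1/2$, but the raw rows of the middle layers show this only for $\gamma>1$.

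**Remark 4.** With labels of both signs, alignment alone does not force isolated orientations in the lower ReLU layers. Take $L=2$, inputs $(3,1),(3,2),(3,-1),(2,-2)$ and labels $1,-1,1,-1$. Let $W^{[1]}$ have orthonormal columns, and rows with positive inner product against all four inputs. Such rows can be spread over a sector wider than a right angle. Let $W^{[2]}$ be $(W^{[1]})^\top$ padded with zero rows, and let $W^{[3]}=(1,-1,0,\dots,0)$. Then $W^{[l]}=\sum_iy_ig_i^{[l]}(x_i^{[l-1]})^\top$ for all $l$.

For the second theorem, let

$$r(t)=\sup_{t'\le t}\ \max_l\|W^{[l]}(t')\|,\qquad \sigma_\nu(z)=\sigma(\nu z)/\nu .$$

The choice $\nu=1$ is the model above. The choice $\nu=\sqrt m$ with $\alpha_l\asymp1$ is the maximal update parametrization [19].

**Theorem 2 (Length of the whole trajectory).** Under Assumption 3 there is a constant $C$, depending only on $n$, $L$ and $\sigma$, with the following property. For every $m\ge2$, every $d$, every data set and every $\nu>0$, each gradient flow of the network with activation $\sigma_\nu$, from any initial point, satisfies

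$$\int_0^t\|\dot\theta\|\le C\,r(t)\log m\qquad\text{for all }t\ge0 .$$

If $\sigma$ is positively homogeneous, the factor $\log m$ can be omitted. The same bounds hold for $\|\Delta^{[l]}(t)\|_*$.

**Corollary 1 (Low rank persists).** Assume (H) and Assumption 1 with all $\gamma_l>1/2$, and fix $b\ge1$. With high probability the following holds for all $l$, all $k\ge1$ and all $t\ge T$ with $r(t)\le b$. The $k$ largest singular values of $\Delta^{[l]}(t)$ carry all but a fraction $Cb^{2L+2}/k$ of $\|\Delta^{[l]}(t)\|_F^2$.

**Corollary 2 (Zero loss or blow-up).** Let $L\ge2$ and let the inputs be linearly independent. Let $\sigma$ be analytic, satisfy Assumption 3, and have $\sigma'>0$, as tanh and softplus do. Let the scales $\alpha_l$ and $\nu$ be arbitrary. With high probability, either $\theta(t)$ converges to a point of zero loss, or

$$\sup_t r(t)\ge\frac{c\,m}{\log m}\,\min_{2\le l\le L}\alpha_l .$$

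## 5 Conclusions

Initial condensation in deep networks has a simple cause. The improvement in the loss, divided by the product of the layers' path lengths, is almost increasing and bounded. When $\kappa$ is small the weights grow through many scales, so this ratio is nearly constant on most of them, and there each active layer is parallel to its gradient. After this stage, Theorem 2 limits the effective rank that training can create.

Several questions remain. Theorem 1 does not follow the orientations beyond the first drop of the loss. It does not treat smooth activations when some layers start large. With labels of both signs, it gives alignment of the lower ReLU layers, and hence approximate rank at most $n$, but not isolated orientations. The constant in Theorem 2 is not explicit in $n$ and $L$. Finally, we do not bound $r(t)$, so Corollary 2 is a dichotomy and not an unconditional convergence theorem. In the maximal update parametrization, any bound $r=o(m/\log m)$ would make it one.

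## A Some Technical Lemmas

### A.1 A Chain Rule

For constant gains, the next lemma is a form of the conservativity of backpropagation [28].

**Lemma 2.** Let the weights and gains of a weighted network be locally absolutely continuous functions of $u$. For almost every $u$ and every admissible $G$,

$$\frac{dR_S}{du}=\sum_l\Big\langle\Gamma^{[l]},\frac{dW^{[l]}}{du}\Big\rangle+\sum_{l,j}B_{lj}\frac{d\log\mu_{lj}}{du}.$$

*Proof.* Dots denote $d/du$. Consider one entry of a hidden layer, drop the indices, and write $H=\mu z$ and $X=\mu\sigma(z)$. Almost everywhere,

$$Z\,\frac{d}{du}\sigma(z)=G\dot z .$$

For $z\notin\mathcal Z$ this is admissibility. On the set where $z\in\mathcal Z$, both derivatives vanish almost everywhere. Hence $Z\dot X=G\dot H+(ZX-GH)\dot\mu/\mu$. Differentiating $H^{[l+1]}=W^{[l+1]}X^{[l]}$ now gives

$$\langle G^{[l+1]},\dot H^{[l+1]}\rangle=\langle\Gamma^{[l+1]},\dot W^{[l+1]}\rangle+\sum_jB_{lj}\frac{\dot\mu_{lj}}{\mu_{lj}}+\langle G^{[l]},\dot H^{[l]}\rangle .$$

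For $l=L$ the left side is $\dot R_S$. Also $\langle G^{[1]},\dot H^{[1]}\rangle=\langle\Gamma^{[1]},\dot W^{[1]}\rangle$. Summing over $l$ finishes the proof. $\square$

### A.2 Proof of Proposition 1

The bound $\|W^{[l]}(0)\|\le3\alpha_l$ is the standard estimate for Gaussian matrices. Given the hidden layers, $f_i(0)$ is a centered Gaussian of variance at most $C\kappa^2/m$, which gives the second bound.

Assume (H). Bars denote quantities of the network with weights $\bar W^{[l]}=W^{[l]}/\alpha_l$. Put $\bar z_i^{[l]}=(\bar W^{[l+1]})^\top\bar g_i^{[l+1]}$. By homogeneity,

$$\Big(\frac{n\alpha_lv_l}{\kappa}\Big)^2=\sum_{i,i'}e_ie_{i'}\langle\bar g_i^{[l]},\bar g_{i'}^{[l]}\rangle\langle\bar x_i^{[l-1]},\bar x_{i'}^{[l-1]}\rangle . \tag{A.1}$$

**(i) The limit at time zero.** Let $\tilde K^{[0]}$ be the Gram matrix of the inputs. For $\mathsf h\sim\mathcal N(0,\tilde K^{[l-1]})$ define

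$$\tilde K^{[l]}=\mathbb E\,\sigma(\mathsf h)\sigma(\mathsf h)^\top,\qquad \tilde I^{[l]}=\mathbb E\,\sigma'(\mathsf h)\sigma'(\mathsf h)^\top .$$

We use the master theorem of [24], applied to one forward and one backward pass. It states that the average over neurons of any polynomially bounded function of the entries of $(\sqrt m\,\bar h_i^{[l]},\sqrt m\,\bar z_i^{[l]})_{i\in[n]}$ converges almost surely to its expectation at $(\mathsf h,\mathsf z)$. Here $\mathsf z$ is a centered Gaussian vector independent of $\mathsf h$. Its covariance is $\tilde I^{[l+1]}\odot\dots\odot\tilde I^{[L]}$, an empty product being the all-ones matrix. So at time zero the matrix of the quadratic form (A.1) converges to

$$K^{[l]}=\tilde K^{[l-1]}\odot\tilde I^{[l]}\odot\dots\odot\tilde I^{[L]}.$$

**(ii) Positivity.** Suppose $\tilde K^{[l-1]}$ is the Gram matrix of nonzero, pairwise non-parallel vectors $\xi_i$. The functions $w\mapsto\sigma(\langle w,\xi_i\rangle)$ have kinks on distinct hyperplanes. So they are linearly independent, and so are their gradients. The Gram matrices of these two families under the Gaussian measure are $\tilde K^{[l]}$ and $\tilde K^{[l-1]}\odot\tilde I^{[l]}$. By induction both are positive definite for all $l\in[L]$. Each $\tilde I^{[k]}$ is positive semidefinite with positive diagonal, so Schur's product theorem gives $K^{[l]}\succ0$ for all $l\in[L+1]$.

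**(iii) Stability.** We count sign changes, as in [29]. Before $t_0$, each $\bar W^{[l]}$ has moved by at most $\eta_0$ in operator norm. So $\bar h_i^{[l]}$ and $\bar x_i^{[l]}$ have moved by at most $C\eta_0$, with $C$ independent of $\eta_0$.

By (i), at most $C\sqrt{\eta_0}\,m$ entries of $\bar h_i^{[l]}(0)$ have modulus at most $\sqrt{\eta_0/m}$. At most $C\eta_0m$ entries move by more than this amount. So any choice of $D_i^{[l]}$ differs from the initial one on at most $C\sqrt{\eta_0}\,m$ coordinates.

By (i) again, the entries of $\sqrt m\,\bar z_i^{[l]}(0)$ have a bounded empirical fourth moment. By Cauchy–Schwarz, the part of $\bar z_i^{[l]}(0)$ on those coordinates has norm at most $C\eta_0^{1/8}$. Downward induction gives

$$\|\bar g_i^{[l]}-\bar g_i^{[l]}(0)\|\le C\eta_0^{1/8}$$

for every backpropagation sequence, and hence for convex combinations. For small $\eta_0$, the form (A.1) is therefore at least $c\|e\|^2$.

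**(iv) Case (S).** Before $t_0$ all pre-activations have norm $o(1)$, so $D_i^{[l]}=I+o(1)$ and $e=-y+o(1)$. Thus (A.1) holds up to $o(1)$, with the barred vectors of the linear network $b_+=b_-=1$. For that network, (i) shows that the right side tends to $\|\sum_iy_ix_i\|^2>0$ at time zero. It changes by at most $C\eta_0+o(1)$ before $t_0$. $\square$

## B Detailed Proofs of the Main Results

### B.1 Proof of Theorem 1

Take $T$ from Proposition 2. Let $t_1$ be the time at which $s$ equals the largest $\alpha_l$ among the active layers. For large $m$ we have $t_0<t_1<T$.

**Part 1.** By (4.6), $Q\asymp\Pi(s)$. So $0<Q(t_1)\le m^{-c}$ and $Q(T)\ge cs_0^{L+1}$.

**Part 2.** By (4.1) and (4.6),

$$\int_0^TP\le C\kappa t_0+Cs(T)^2\le Cs_*^2 .$$

Then (4.3) gives $\ell_l(T)\le Cs_*^2/\alpha_l$, which settles the passive layers.

For an active layer we use

$$\|\Delta^{[l]}(T)\|_F^2=2\int_0^TE_l-2\langle\Delta^{[l]}(T),W^{[l]}(0)\rangle .$$

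By (3.2) and (4.6), $\|\Delta^{[l]}(T)\|_*\le Cs_*$, so the last term is $O(\alpha_ls_*)$. By (4.2), the integral over $[0,t_0]$ is $O(\alpha_l^2)$. By (4.6), $2\int_{t_0}^TE_l\ge s(T)^2/2$. Hence $\|\Delta^{[l]}(T)\|_F^2\ge cs_*^2$. The inequality $\|A\|\ge\|A\|_F^2/\|A\|_*$ finishes this part.

**Part 3.** On $[t_1,T]$, an active layer $l$ has $\rho_l\le Cs\le C\rho_k$ for all $k$. Therefore

$$d\log Q=\sum_k\frac{\chi_k^2Q}{\rho_k^2}\,dt\le C\,\frac{\chi_lQ}{\rho_l^2}\,dt=C\,d\log\rho_l .$$

Let $\delta$ be the largest $\delta_l$ among the active layers. By (4.7), $\int_{t_1}^T\delta\,d\log Q\le C$.

Let $\mathcal E$ be the set where $\delta>c_1\varepsilon^4$, for a small constant $c_1$, together with the null set where the almost-everywhere relations fail. Markov's inequality gives $\int_{\mathcal E}d\log Q\le C\varepsilon^{-4}$. Outside $\mathcal E$, the cosine is at least $1-C\delta\ge1-\varepsilon$, by (4.7) and $\|\Delta^{[l]}\|_F\le\rho_l$.

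**Part 4.** Fix a time in $[t_1,T]\setminus\mathcal E$ and put $A^{[l]}=\Delta^{[l]}/\rho_l$. By (4.7), $\|A^{[l]}\|_F\ge1/2$ for active $l$. It suffices to prove $\mathrm{CD}_l\le C\delta^{1/4}$.

*Case (a).* Here $D_i^{[k]}=I+O(\omega)$ and $\|f\|\le C\omega$. Hence, in Frobenius norm,

$$\dot W^{[l]}=\frac1n\big(W^{[L+1]}\cdots W^{[l+1]}\big)^\top\Big(\sum_iy_ix_i^{[l-1]}\Big)^\top+O(\omega P/\rho_l).$$

Since $v_l\asymp P/\rho_l$, (4.8) gives $\mathrm{CD}_l\le C\delta$.

*Preparation for (b) and (c).* Hats denote quantities of the network with weights $\hat W^{[k]}=W^{[k]}/\rho_k$. All its forward and backward vectors have norm at most $C$. By homogeneity it defines the same lines $\mathbb Rk_\tau$. Put $\lambda_l=P/(n\rho_lv_l)\asymp1$. For an active layer, (4.8) and the bounds $\|f\|\le C\delta$ and $\|W^{[l]}(0)\|\le3\delta\rho_l$ give

$$\Big\|A^{[l]}-\lambda_l\sum_iy_i\hat g_i^{[l]}(\hat x_i^{[l-1]})^\top\Big\|_F\le C\sqrt\delta,\qquad \|A^{[l]}-\hat W^{[l]}\|\le C\delta . \tag{B.1}$$

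Suppose we find $\zeta$ with $\|\zeta\|\le C$, a matrix $\tilde H$, and $d_{ji}\in\partial\sigma(\tilde H_{ji})$ such that

$$\|\tilde H-\hat H^{[l]}\|_F^2+\sum_{i,j}\big((\hat g_i^{[l]})_j-\zeta_jd_{ji}\big)^2\le C\sqrt\delta . \tag{B.2}$$

Form the matrix $M$ of Lemma 1 from $\lambda_l\zeta$ and the features $\hat x_i^{[l-1]}$. By (B.1) and (B.2), both $\|M-A^{[l]}\|_F$ and $\|M\hat X^{[l-1]}-\tilde H\|_F$ are at most $C\delta^{1/4}$. Lemma 1 then gives $\mathrm{CD}_l\le C\delta^{1/4}$. It remains to establish (B.2).

*Case (b).* Take $\zeta=(\hat W^{[L+1]})^\top$ and $\tilde H=\hat H^{[L]}$. Since subdifferentials are convex, the $d_{ji}$ can be chosen so that the left side of (B.2) vanishes.

*Case (c).* Changing the signs of $y$ and $W^{[L+1]}$ if necessary, assume $y_i\ge0$. We first construct entrywise nonnegative matrices $U^{[k]}$, for $k=L+1,\dots,l+1$, with

$$\|\hat W^{[k]}-U^{[k]}\|\le C\sqrt\delta .$$

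Suppose this is done above layer $k$. Replace each $\hat W$ by the corresponding $U$ in the products that define $\hat g_i^{[k]}$, keeping the diagonal matrices and the convex weights. This gives a nonnegative vector $\tilde g_i^{[k]}$ within $C\sqrt\delta$ of $\hat g_i^{[k]}$. For $k\ge l+1$ the features $\hat x_i^{[k-1]}$ are nonnegative, so by (B.1) we may take

$$U^{[k]}=\lambda_k\sum_iy_i\tilde g_i^{[k]}(\hat x_i^{[k-1]})^\top .$$

Now define $\tilde g_i^{[l]}$ in the same way, and put $\zeta=(U^{[L+1]}\cdots U^{[l+1]})^\top$. The diagonal entries of every $D$ lie in $[0,1]$, so $0\le\tilde g_i^{[l]}\le\zeta$ entrywise. Moreover $\tilde g_i^{[l]}$ vanishes where $\hat h_i^{[l]}<0$.

ReLU is 1-Lipschitz and fixes nonnegative vectors, so

$$\hat f_i=\langle\zeta,\hat x_i^{[l]}\rangle+O(\sqrt\delta).$$

On the other hand, (4.4) gives

$$\hat f_i=\langle\tilde g_i^{[l]},\hat h_i^{[l]}\rangle+O(\sqrt\delta)=\langle\tilde g_i^{[l]},\hat x_i^{[l]}\rangle+O(\sqrt\delta).$$

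Subtracting and summing over $i$,

$$\sum_{(j,i):\,\hat H^{[l]}_{ji}>0}\hat H^{[l]}_{ji}\,\big(\zeta_j-(\tilde g_i^{[l]})_j\big)\le C\sqrt\delta .$$

Both factors in each term are nonnegative. Make the smaller one zero, either by replacing $\hat H^{[l]}_{ji}$ with $0$ or by replacing $(\tilde g_i^{[l]})_j$ with $\zeta_j$. The squares of these changes sum to at most $C\sqrt\delta$. Call the new pre-activation matrix $\tilde H$. Every entry $(\tilde g_i^{[l]})_j$ now lies in $\zeta_j\,\partial\sigma(\tilde H_{ji})$, which proves (B.2). $\square$

### B.2 Proof of Theorem 2

We use two facts about o-minimal structures [25, Chapters 3, 6 and 7].

* *Definable choice.* A definable family of nonempty sets has a definable selection.
* *Uniform monotonicity.* For a definable family of maps from subsets of $\mathbb R$ to a Euclidean space, there is one integer $M_0$ such that each domain splits into at most $M_0$ points and open intervals, with every coordinate $C^1$ and monotone on each interval.

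Fix $t$ and $\varepsilon>0$, and let $r=r(t)$. Regard

$$p=\Big(\big((X^{[0]})^\top X^{[0]}\big)^{1/2},\ y,\ r,\ m,\ \nu,\ \varepsilon\Big)$$

as a vector of real parameters. A *state* is a weighted network of width $N$ on these data, with activation $\sigma_\nu$, together with an admissible $G$ such that (4.10) holds. The states form a definable family indexed by $p$, and this family depends only on $n$, $L$ and $\sigma$.

If $u$ is the risk of some state, let $\varphi(u)$ be the infimum of $|\Gamma|$ over the states of risk $u$. By Proposition 3, $\varphi$ is defined on the interval $\mathcal U=[R_S(\theta(t)),R_S(\theta(0))]$, and

$$\varphi\big(R_S(\theta)\big)\le\|\dot\theta\|\qquad\text{almost everywhere on }[0,t]. \tag{B.3}$$

Choose, definably in $(p,u)$, a state of risk $u$ with $|\Gamma|\le\varphi(u)+\varepsilon$. Along this curve the risk has derivative $1$. So Lemma 2 and (4.10) give, for almost every $u$,

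$$\frac1{\varphi(u)+\varepsilon}\le\sum_l\Big\|\frac{dW^{[l]}}{du}\Big\|_F+2r\sum_{l,j}\min(1,\mu_{lj}^2)\Big|\frac{d\log\mu_{lj}}{du}\Big| . \tag{B.4}$$

On each of the at most $M_0$ intervals of monotonicity, a weight entry varies by at most $2r$. A gain contributes to the last sum an integral of at most

$$\int_0^{\sqrt m}\min(1,\mu^2)\frac{d\mu}\mu=\frac{1+\log m}2 .$$

The numbers of entries and gains depend only on $n$ and $L$. Hence $\int_{\mathcal U}du/(\varphi+\varepsilon)\le Cr\log m$, with $C$ independent of $p$. If $\sigma$ is positively homogeneous, then $B_{lj}=0$, the last sum in (B.4) is absent, and the bound is $Cr$.

Finally, $-\dot R_S=\|\dot\theta\|^2$ and (B.3) give

$$\int_0^t\frac{\|\dot\theta\|^2}{\|\dot\theta\|+\varepsilon}\le\int_0^t\frac{-\dot R_S}{\varphi(R_S)+\varepsilon}=\int_{\mathcal U}\frac{du}{\varphi(u)+\varepsilon}.$$

Letting $\varepsilon\downarrow0$ proves the length bound. The nuclear norm bound follows from (3.2). $\square$

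### B.3 Proofs of the Corollaries

*Proof of Corollary 1.* For $t\ge T$ we have $c\le Q\le C\prod_k\|W^{[k]}\|$, so $\|W^{[l]}(t)\|\ge cb^{-L}$. Since $\|W^{[l]}(0)\|\to0$, also $\|\Delta^{[l]}(t)\|\ge cb^{-L}$ for large $m$. The squares of the singular values after the $k$-th sum to at most $\|\Delta^{[l]}\|_*^2/k$. By Theorem 2 this is at most $Cb^2/k$. $\square$

*Proof of Corollary 2.* By the quarter-circle law, there is $c_2>0$ such that, with high probability, each $W^{[l]}(0)$ with $2\le l\le L$ has at most $m/(4L)$ singular values below $c_2\alpha_l$.

Suppose the second alternative fails, with $c$ small. By Theorem 2 the trajectory has finite length, so it converges to a critical point. At this point $\|\Delta^{[l]}\|_*<c_2\alpha_lm/(4L)$ for $2\le l\le L$. By Mirsky's inequality, the nuclear distance from $W^{[l]}(0)$ to a matrix of nullity $k$ is at least the sum of the $k$ smallest singular values of $W^{[l]}(0)$. So each of these limiting matrices has nullity less than $m/(2L)$.

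Assume that $e_i\ne0$ at the limit. Since $\sigma'>0$, the Jacobian of $x_i^{[L]}$ with respect to $h_i^{[1]}$,

$$\mathcal J=D_i^{[L]}W^{[L]}\cdots W^{[2]}D_i^{[1]},$$

has rank greater than $m/2$, which exceeds $n$ for large $m$. So there is $w$ such that $\mathcal Jw$ is nonzero and orthogonal to $x_1^{[L]},\dots,x_n^{[L]}$. By linear independence, there is $\xi$ with $\langle\xi,x_i\rangle=1$ that is orthogonal to the other inputs.

Let $F(p,q)$ be the risk after adding $p\,w\xi^\top$ to $W^{[1]}$ and $q\,(\mathcal Jw)^\top$ to $W^{[L+1]}$. Then $F(0,q)$ is constant, while

$$\partial_p\partial_qF(0,0)=e_i\|\mathcal Jw\|^2/n\ne0 .$$

So the Hessian of $R_S$ has a negative eigenvalue at the limit. The initial points whose gradient flow converges to a critical point with this property form a Lebesgue null set [26, Section 6]. The initialization has a density, so this case has probability zero, and the limit has zero loss. $\square$
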